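# On the complexity of sabotage games with randomized strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concealed defense is useful only if its location cannot be predicted, so both sides of a network security game have reason to randomize. Raju, Bakirtzis, and Topcu introduced sabotage games in which a visible, mobile saboteur secretly deletes vertices of a directed graph. They showed that deciding whether the traveler can reach her goal with certainty is EXPTIME-complete. We study the probability that she reaches it under optimal randomized play. When the saboteur's budget is part of the input, approximating this value is EXPSPACE-complete. Hardness persists when the traveler observes exactly her out-neighbors and the value is promised to be at least 0.99 or at most 0.01. The upper bound follows from a bound on the duration of near-optimal play: on $n$ vertices, $(n/\varepsilon)^{O(n^3)}$ rounds suffice for error $\varepsilon$, whatever the budget. For each fixed budget, this gives an exponential-time approximation algorithm. We also construct games that the traveler wins with probability close to one, but only if she uses exponentially many bits of memory.

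## I. Introduction

Sabotage games describe routing through a network that an opponent is dismantling. In the classical game both players see everything, and finding the winner is PSPACE-complete [2], [3]. Raju, Bakirtzis, and Topcu [1] adapted the game to security. Their saboteur has a budget, moves along his own edges, and deletes vertices that the traveler may be unable to see. They show that a traveler who must win with certainty need only remember which vertices are suspect and which she has found deleted. The resulting problem is EXPTIME-complete.

Certainty is a coarse measure of security. It does not distinguish a defense that stops almost every intrusion from one that stops one in a million. The complementary analysis in [1], from the saboteur's perspective, lets the traveler see every deletion and therefore gives no credit for concealment. The quantity that measures the benefit of concealment is the *value*: the probability of getting through when both players randomize optimally.

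It is not evident that the value can be approximated at all. Plays have no bound on their length, and the traveler's knowledge is a probability distribution over exponentially many sets of deleted vertices. Under general partial observation, approximating reachability probabilities is undecidable even without an opponent [8]. It is also not evident that approximation is hard. There are no chance moves, and only polynomially many secret events can occur in an entire play. A traveler who accepts a small risk can often cheat in a long simulated computation at a random moment.

We determine the complexity of this problem for reachability objectives (Table I).

**Contributions**

1. For every budget and observation function, the traveler can come within $\varepsilon$ of the value in $(n/\varepsilon)^{O(n^3)}$ rounds (Theorem 1). The value can therefore be approximated in exponential space, and in exponential time for each fixed budget (Theorem 2).
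2. When the budget is part of the input, distinguishing values near one from values near zero is EXPSPACE-hard, even if the traveler observes exactly her out-neighbors (Theorem 3). The proof shows that polynomially many irreversible secret marks suffice to referee a debate of exponential length.
3. Near-optimal play can require exponentially many *bits* of memory (Theorem 4). This bound is unconditional. The strategies of [1] for winning with certainty use $O(n)$ bits.

**Table I.** Reachability against one saboteur. The error $\varepsilon<1/2$ is written in binary. The last row also holds for each fixed $\varepsilon$.

| Question | Budget | Complexity |
|---|---|---|
| Can the traveler win with certainty? | part of the input | EXPTIME-complete [1] |
| What is the value, within $\varepsilon$? | fixed | exponential time |
| What is the value, within $\varepsilon$? | part of the input | exponential space |
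| Is the value $\ge 1-\varepsilon$ or $\le\varepsilon$? | part of the input | EXPSPACE-complete |

### A. Networks with concealed defenses

*Scenario [One trap, many routers].* An intruder, the traveler, follows a path of $k+1$ edges and must then cross one of $k\ge2$ routers to reach her goal. Meanwhile an administrator, the saboteur, passes through the routers, secretly disables one, and retires to a sink. The intruder has no sensors.

She cannot win with certainty, although she would always win if she could see the deletion. The value is $1-1/k$, and uniform choices are optimal for both players. Thus the two analyses in [1] give the same answers for every $k$, while the protection offered by the trap falls from $1/2$ toward zero.

## II. Sabotage games

We use the model of [1] and allow both players to randomize.

**Definition 1.** A *sabotage game* is a tuple $G=\langle V,E_T,E_B,\iota_T,\iota_B,m,Obs,F\rangle$. It consists of a set $V$ of $n$ vertices, directed edge sets $E_T$ and $E_B$ without dead ends, distinct initial vertices $\iota_T,\iota_B$, a budget $m$, an observation function $Obs\colon V\to2^V$, and a set $F\subseteq V\setminus\{\iota_T\}$ of final vertices.

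**Definition 2 (Play).** A configuration $(t,b,M)$ gives the traveler's vertex, the saboteur's vertex, and the set of marked (deleted) vertices. Play starts from $(\iota_T,\iota_B,\emptyset)$. A round has three steps.

1. The traveler moves along $E_T$ to a vertex $a$. She loses if $a\in M\cup\{b\}$. Otherwise she wins if $a\in F$.
2. The saboteur moves along $E_B$ to a vertex $b'$. He chooses $M'$ with $M\subseteq M'\subseteq M\cup(\{b,b'\}\setminus\{a\})$ and $|M'|\le m$. If $b'=a$, the traveler is caught and loses.
3. The traveler observes $b'$ and $M'\cap Obs(a)$.

The traveler loses infinite plays. We say that $G$ has *adjacent observation* if $Obs(u)$ is the set of $E_T$-out-neighbors of $u$ for every $u$.

**Definition 3 (Strategies and value).** A strategy $\pi$ for the traveler maps her past moves and observations, her *view*, to a distribution over moves. A strategy $\sigma$ for the saboteur maps the entire history to a distribution over his choices. The value is
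$$\operatorname{val}(G)=\sup_\pi\inf_\sigma\Pr\nolimits_{\pi,\sigma}[\text{the traveler wins}].$$
We write $\operatorname{val}_N(G)$ for the value when she must win within $N$ rounds.

## III. Solving sabotage games by bounding the number of rounds

**Theorem 1.** *For every sabotage game $G$ and $0<\varepsilon<1$, there is an explicit $N=(n/\varepsilon)^{O(n^3)}$ such that the saboteur can hold the traveler's winning probability to at most $\operatorname{val}_N(G)+\varepsilon$. In particular,*
$$\operatorname{val}_N(G)\le\operatorname{val}(G)\le\operatorname{val}_N(G)+\varepsilon .$$

A long discounted game gives the saboteur a strategy that makes a tiny error in each round. These errors could accumulate over an unbounded play. We prevent this by letting him use his marks and private knowledge only when the benefit far exceeds the error accumulated so far.

### A. Beliefs and the one-round operator

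Let $K$ be the family of subsets of $V$ of size at most $m$. A *belief* is a vector $p\in\mathbb R_{\ge0}^K$, with mass $|p|=\sum_Mp(M)$. A *position* is a pair $s=(t,b)$ or one of the terminal positions $\mathsf{win},\mathsf{lose}$. Let $s_0=(\iota_T,\iota_B)$, and let $p_0$ be the unit mass on $\emptyset$.

Fix a nonterminal position $s$ and a move $a$ of the traveler. A *rule* $\kappa$ assigns to each $M$ a distribution over the at most $4n$ pairs $(b',M')$ allowed in step 2. For convenience, the saboteur makes this choice even if step 1 has ended the game. The *signal* is
$$o=\bigl(b',\,M'\cap(Obs(a)\cup\{a\})\bigr).$$
Since $M$ and $M'$ agree on $a$, the signal determines the next position $s_o$. If play continues, the signal is exactly what the traveler learns. Put $p^\kappa_o(M')=\sum_Mp(M)\kappa(b',M'\mid M)$ when $M'$ is consistent with $o$, and $p^\kappa_o(M')=0$ otherwise. Then $\sum_o|p_o^\kappa|=|p|$.

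Let $\mathcal C$ consist of the families $f=(f_s)$ of convex, positively homogeneous, coordinatewise nondecreasing functions of $p$ with
$$0\le f_s(p)\le|p|,\qquad f_{\mathsf{win}}(p)=|p|,\qquad f_{\mathsf{lose}}(p)=0.$$
Such functions are subadditive, so
$$f_s(p)\le f_s(p')+|(p-p')^+|.\tag{1}$$
In particular, they are continuous. For nonterminal $s$, define
$$(Tf)_s(p)=\max_a\min_\kappa\sum_of_{s_o}(p_o^\kappa),$$
and leave the terminal functions unchanged. The operator $T$ is monotone. It is also nonexpansive in the supremum norm over beliefs of mass one. Let $v^0$ vanish at nonterminal positions, and put $v^{k+1}=Tv^k$.

**Proposition 1.** *The operator $T$ preserves $\mathcal C$, and $v^N_{s_0}(p_0)=\operatorname{val}_N(G)$.*

*Proof.* Homogeneity, monotonicity, and the bounds hold for each fixed rule, and survive minima and maxima. For convexity, represent a rule by the flow $p(M)\kappa(b',M'\mid M)$. Flows for $p$ and $p'$ add up to a flow for $p+p'$. The minimum is therefore subadditive, hence convex, and so is the maximum over $a$.

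The saboteur knows the traveler's view. By using minimizing rules for the conditional law of $M$ given that view, he holds her to $v^N_{s_0}(p_0)$. Conversely, any strategy of his induces a rule after each view and move. By tracking the conditional law and choosing maximizing moves, she obtains at least $v^N_{s_0}(p_0)$ against that strategy. The $N$-round game is finite and has perfect recall, so the minimax theorem completes the proof. ∎

### B. Saboteur's perspective

A rule is *quiet* if it moves to one fixed vertex $b'$, regardless of $M$, and marks nothing. Fix $f\in\mathcal C$. Given $s$ and $a$, let $g_{b'}(p)$ be the sum $\sum_of_{s_o}(p_o^\kappa)$ for this quiet rule, and put $Q(p)=\min_{b'}g_{b'}(p)$. We first show that any improvement over quiet play uses up a bounded resource.

**Proposition 2.** *There is a positively homogeneous function $\Theta$ with $0\le\Theta(p)\le2n^4|p|$ such that, for all $s,a,p,\kappa$,*
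$$\sum_o\Theta(p_o^\kappa)-\Theta(p)\ \ge\ \max\Bigl\{0,\ Q(p)-\sum_of_{s_o}(p_o^\kappa)\Bigr\}.$$

*Proof.* Call a function *rising* if it is convex, positively homogeneous, and does not decrease when mass is moved from a set to a superset. Sums and maxima of rising functions are rising.

Let $p_{b'}$ be the sum of the $p_o^\kappa$ over signals with first component $b'$. The belief $\sum_{b'}p_{b'}$ arises from $p$ by moving mass to supersets. Hence every rising function $h$ satisfies
$$h(p)\le\sum_{b'}h(p_{b'})\le\sum_oh(p_o^\kappa).\tag{2}$$

Let $\mu(p)=\sum_M|M|\,p(M)$. Each $g_{b'}$ is convex and homogeneous and satisfies (1). Moving mass $\delta$ to a strict superset lowers $g_{b'}$ by at most $\delta$ and raises $\mu$ by at least $\delta$. Thus $g_{b'}+\mu$ is rising, and so are
$$A=\sum_{b'}(g_{b'}+\mu),\qquad B=\mu+\max_{b'}\sum_{b''\ne b'}(g_{b''}+\mu).$$
We have $Q=A-B$ and $0\le B(p)\le2n^2|p|$. Applying (2) to $A$ and $B$ gives
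$$\sum_of_{s_o}(p_o^\kappa)=\sum_{b'}g_{b'}(p_{b'})\ge\sum_{b'}Q(p_{b'})\ge Q(p)-\Bigl(\sum_oB(p_o^\kappa)-B(p)\Bigr).$$

The function $B$ depends on $s$ and $a$ only through $(b,a)$. Let $\Theta$ be the sum of these at most $n^2$ functions. By (2), every summand has a nonnegative increment, which proves the claim. ∎

Set
$$R=4n^4/\varepsilon,\qquad H=n^2(n+1),\qquad\lambda=\tfrac\varepsilon2(R+2)^{-H}.$$

**Proposition 3.** *Suppose $f\in\mathcal C$ and $Tf\le f+\lambda$ on beliefs of mass one. Then the saboteur can hold the traveler's winning probability to at most $f_{s_0}(p_0)+\varepsilon$.*

*Proof.* The saboteur maintains the conditional law $p$ of $M$ given the traveler's view. He also maintains a real number $D$, his *debt*, which is initially zero. Write $e=\max(D,0)+\lambda$. After her move $a$, he computes $Q=Q(p)$ and
$$W=\min_\kappa\sum_of_{s_o}(p_o^\kappa)\le f_s(p)+\lambda.$$

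- If $Q-W\ge Re$, he plays a minimizing rule and resets $D$ to zero. We call this round *active*.
- Otherwise he plays a quiet rule attaining $Q$ and replaces $D$ by $D+Q-f_s(p)$. We call this round *quiet*.

The rule depends only on her view. Whatever her strategy, signal $o$ therefore has conditional probability $|p_o^\kappa|$, and the next conditional law is $p_o^\kappa/|p_o^\kappa|$. We freeze all quantities when play ends.

*The process $Z=f_s(p)-D-\Theta(p)/R$ is a supermartingale.* In a quiet round, $f_s(p)-D$ is unchanged in expectation, and $\Theta$ does not decrease in expectation. In an active round, the expected change of $f_s(p)-D$ is
$$W-f_s(p)+D\le e\le(Q-W)/R.$$
By Proposition 2, this is at most the expected increase of $\Theta/R$.

*The debt never exceeds $\varepsilon/2$.* Consider a maximal run of consecutive quiet rounds, possibly infinite. It starts with $e=\lambda$. In each round the new debt is
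$$D+(Q-W)+(W-f_s(p))\le(R+1)e,$$
so $e$ grows by a factor of at most $R+2$.

Call a vertex *settled* if it belongs to all or none of the sets in the support of $p$. Quiet rounds only shrink that support, so settled vertices remain settled. A quiet round whose signal is not certain settles a new vertex. There are at most $n$ such rounds in the run, and they cut it into at most $n+1$ segments.

Within a segment, $p$ is constant and $Q=f_{s'}(p)$, where $s'$ is the next position. Hence $f_s(p)-D$ is constant on the segment, and $D$ is determined by $s$. Counting a possible terminal position, $e$ takes at most $H+1$ distinct values in the whole run. Each new maximum is at most $R+2$ times the previous maximum. Thus $D\le e\le\lambda(R+2)^H=\varepsilon/2$.

After any number of rounds, we consequently have $Z\ge\mathbf 1[\text{she has won}]-\varepsilon$. Initially $Z\le f_{s_0}(p_0)$. Take expectations and let the number of rounds tend to infinity. ∎

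*Proof of Theorem 1.* Let $f^0=v^0$, and let $f^{k+1}=(1-\lambda/2)Tf^k$ at nonterminal positions. Then $f^k\in\mathcal C$, $f^k\le v^k$, and $\|f^{k+1}-f^k\|\le(1-\lambda/2)^k$. For $N=\lceil4/\lambda^2\rceil$, the last bound is at most $\lambda/2$. On beliefs of mass one,
$$Tf^N\le f^{N+1}+\lambda/2\le f^N+\lambda.$$
Apply Proposition 3 to $f^N$, and then Proposition 1. ∎

### C. Computing the value

**Theorem 2.** *Given $G$ and a rational $0<\varepsilon<1$ in binary, the value can be approximated within $\varepsilon$ in exponential space. For each fixed budget, exponential time suffices.*

*Proof.* Take $N$ from Theorem 1 for error $\varepsilon/2$. It suffices to approximate $v^N_{s_0}(p_0)$ within $\varepsilon/2$.

Restrict the probabilities in rules to multiples of $1/\Gamma$. Each distribution in a rule can be rounded to this form with $\ell_1$-error at most $4n/\Gamma$. By (1) and induction, the restriction changes $v^N_{s_0}(p_0)$ by at most $4nN/\Gamma$. Take $\Gamma=\lceil8nN/\varepsilon\rceil$ and evaluate the restricted recursion depth first. Each of its $N$ levels stores $2^{O(n)}$ numbers of $O(N\log\Gamma)$ bits. The space used is exponential.

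For fixed $m$, we have $|K|\le(n+1)^m$. Tabulate approximations of $v^1,\dots,v^N$ at the beliefs of mass one with denominator $\Gamma$. To compute an entry, enumerate the restricted rules, normalize each nonzero successor belief, and round it to this grid. Round the result to a multiple of $1/\Gamma$. By (1), each level adds error at most $(4n+|K|+1)/\Gamma$. With $\Gamma=\lceil2(4n+|K|+1)N/\varepsilon\rceil$, the running time is $\Gamma^{O(n|K|)}$, which is exponential. ∎

## IV. Encoding exponential space using sabotage games

We express an exponential-space computation as a long debate whose verdict depends on a few random cells. We then use marks as secret registers that can be written once. The main construction referees the debate with polynomially many such registers.

### A. Debates and complexity classes

We use two published results.

*Alternation* [14]. EXPSPACE equals alternating exponential time. Thus, for $L\in\mathrm{EXPSPACE}$, there are $\ell=2^{\operatorname{poly}(|w|)}$ and a predicate $\Phi$ computable in time $\operatorname{poly}(\ell)$ such that
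$$w\in L\iff\exists\alpha_1\forall\beta_1\cdots\exists\alpha_\ell\forall\beta_\ell\ \Phi(w,\alpha_1\beta_1\cdots\alpha_\ell\beta_\ell),\tag{3}$$
where the variables range over bits.

*Proofs of proximity* [18], building on [17]. Consider a language of pairs $(w,z)$ in nondeterministic polynomial time, and a constant $\delta>0$. There is a randomized verifier that is given $w$ and $|z|$, runs in time $\operatorname{poly}(|w|,\log|z|)$, and reads $O(1)$ bits of $z$ and of a proof of length $\operatorname{poly}(|w|,|z|)$. If $(w,z)$ is in the language, some proof is always accepted. If $z$ has relative distance at least $\delta$ from every $z'$ of the same length with $(w,z')$ in the language, every proof is rejected with probability at least $1/2$. Since the number of queries is constant, we may make them nonadaptive.

A *debate* has cells $t\in\{0,1\}^d$, filled in lexicographic order with perfect information. In cell $t$, a refuter writes a bit $y_t$ and then a prover writes a bit $x_t$. A *verifier* uses a random string $\rho$ to select $q$ cells, and accepts or rejects according to $\rho$ and their contents. The following is an exponential-scale version of the theorem of Condon, Feigenbaum, Lund, and Shor [15]. We include a proof because our verifier must run in time polynomial in $|w|$.

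**Proposition 4.** *For each $L\in\mathrm{EXPSPACE}$, there are a polynomial $d=d(|w|)$, a constant $q$, and a polynomial-time verifier with the following properties.*

- *If $w\in L$, the prover has a strategy ensuring acceptance for every $\rho$.*
- *If $w\notin L$, the refuter has a deterministic strategy ensuring rejection for at least half of the strings $\rho$.*

*Proof.* A *prefix* of depth $k\le\ell$ is a string $\alpha_1\beta_1\cdots\alpha_k\beta_k\alpha_{k+1}$. At depth $\ell$, we require its first $2\ell$ bits to satisfy $\Phi$. A *reply* to a prefix is $0$, $1$, or $\uparrow$. The reply $\uparrow$ is forbidden at depth zero and is the only reply allowed at depth $\ell$.

A *walk* is a sequence $P_1,e_1,\dots,P_{2\ell},e_{2\ell},P_{2\ell+1}$ of prefixes and allowed replies that starts at depth zero. If $e_i$ is a bit, then $P_{i+1}=P_ie_i\alpha$ for some bit $\alpha$. If $e_i={\uparrow}$, then $P_{i+1}$ is $P_i$ without its last two bits.

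Encode prefixes with an efficiently computable binary code of even length $C=\operatorname{poly}(\ell)$ and constant relative distance $\delta_0>0$ [23]. The debate begins with $2\ell$ exchanges. In each, the prover writes $C$ bits and then the refuter writes $C$ bits. Each bit occupies one cell, whose other bit is ignored.

A refuter's block is read as $0$ if its fraction of ones is below $1/3$, as $1$ if that fraction is above $2/3$, and as $\uparrow$ otherwise. A forbidden reply is replaced by a fixed allowed one. The string of blocks is *valid* if, for some walk, the prover's blocks encode $P_1,\dots,P_{2\ell}$ and the refuter's blocks give $e_1,\dots,e_{2\ell}$. The prover finishes by writing a proof of proximity for validity, which the verifier checks. Unused cells pad the length to a power of two.

If $w\in L$, the prover extends prefixes according to a winning strategy in (3). The resulting string is valid whatever the refuter writes.

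If $w\notin L$, fix a winning strategy $\tau$ for the universal player. A prefix that follows $\tau$ has depth below $\ell$, and its *correct reply* is the next bit prescribed by $\tau$. For every other prefix, the correct reply is $\uparrow$. Correct replies are always allowed. The refuter decodes each block to a nearest encoded prefix and writes its correct reply, using a fraction $0$, $1$, or $1/2$ of ones.

Every walk has at least $\ell/2$ upward steps, since its final depth is at most $\ell$. Match each upward step from $Pe\alpha$ with the last preceding step from $P$ to $Pe\alpha$. These pairs are disjoint. Their two replies cannot both be correct: if $e$ is correct at $P$, then $Pe\alpha$ follows $\tau$. So every walk has at least $\ell/2$ incorrect replies.

Compare the actual string with any valid string at an exchange where the latter has an incorrect reply. If the decoded prefixes differ, the prover's blocks differ in at least $\delta_0C/2$ bits. If they agree, the refuter's blocks differ in at least $C/6$ bits. The relative distance between the strings is therefore at least $\delta=\min(\delta_0/2,1/6)/8$. The verifier for this $\delta$ has the required properties. ∎

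### B. Marks as registers

**Definition 4.** A *register game* has $m$ registers, initially blank ($\bot$), and a finite control graph with a start node. There are four kinds of nodes.

- At a *choice node*, a designated player selects a successor.
- At a *write node* $(i,c)$, where $c\in\{0,1\}$, the saboteur may secretly store $c$ in register $i$ if that register is blank. There is one successor, and each pair $(i,c)$ labels at most one node.
- At a *read node*, the content of a specified register is shown to the traveler and selects the successor.
- At an *end node*, a Boolean circuit over the statements "register $i$ holds $c$", for $c\in\{0,1,\bot\}$, decides the winner.

Both players see the sequence of nodes. The traveler loses infinite plays.

**Proposition 5.** *A register game can be converted in polynomial time into a sabotage game with adjacent observation and the same value.*

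*Proof.* We first make the two players follow a common graph, and then implement the registers.

*Synchronization.* Consider a directed bipartite graph on $X\cup Y$ with a start edge from $X$ to $Y$. Its only dead end is a sink $\square\in Y$. Each $u\in X$ carries a set $O(u)\subseteq Y\setminus\{\square\}$. The players are meant to trace a path, with the traveler choosing its $X$-nodes and the saboteur its $Y$-nodes.

Start the players on the two ends of the start edge. Add a single final vertex and two escape vertices $u',u''$ for every $u\in X$. Define the edges as follows.

- From $u\in X$, the traveler can move to any vertex of $X\cup O(u)\cup\{u',u''\}$. From every other vertex, she moves to the final vertex.
- From $v\in Y$, the saboteur can move to every $u\in X$ that is *not* a successor of $v$. He can move to $u'$ and $u''$ whenever $v$ is a successor of $u$. If $v\ne\square$, he can also move anywhere in $Y$. He has a self-loop at every vertex.

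Suppose she is at $u$, he is at a successor $v\ne\square$, and all marks lie in $Y$. Any move of hers other than to a successor of $v$ loses or lets him catch her. If she moves to a successor $\hat u$, he cannot catch her. If he then fails to move to a successor of $\hat u$, one of $\hat u',\hat u''$ is unoccupied and unmarked. He cannot catch her there, so she wins.

Both players must therefore follow the bipartite graph. All marks then remain in $Y$, and at $u$ she sees exactly the marks in $O(u)$. When he enters $\square$ while she is at $u$, she can win exactly when $O(u)$ contains an unmarked vertex.

Besides public choices, this gives three operations. A *site* is a $Y$-node with one successor, which the saboteur may mark as he passes. A *look* is an $X$-node at which the traveler observes specified sites. A *test* of a site $v$ is a node $u$ with $O(u)=\{v\}$ and sole successor $\square$. At all other nodes, $O$ is empty. We insert forced moves to maintain alternation and to separate these operations.

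*Registers.* Set the budget to $m$. Each register $i$ has sites $(i,0)$ and $(i,1)$, which replace its write nodes. A site without a write node is never passed.

An end node is replaced by the following gadget. The saboteur passes $m$ new sites $(i,\bot)$, one per register. The traveler looks at all $3m$ sites. The players then evaluate a monotone circuit $\Psi$ in the marks. She chooses an input at each AND gate, he chooses one at each OR gate, and the site reached is tested. The saboteur can win this evaluation exactly when $\Psi$ is true.

The circuit $\Psi$ requires that every register have a marked site and that the original circuit declare the saboteur the winner. To make the second requirement monotone, push negations to the inputs and replace "register $i$ does not hold $c$" by the OR of its other two sites. Because the budget is $m$, the first requirement forces exactly one mark per register. Thus $\Psi$ is true exactly when the marks describe register contents that win for the saboteur.

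At a read node for register $i$, the traveler looks at $(i,0)$ and $(i,1)$, and the saboteur announces the content. She either accepts, and play continues at the corresponding successor, or challenges. A challenge leads to a new end gadget in which he wins exactly when register $i$ holds the announced content.

The saboteur transfers a strategy from the register game by marking when he would write, announcing truthfully, and marking $(i,\bot)$ for each blank register at the end. Every challenge then fails, and she learns nothing extra before an end gadget.

The traveler transfers a strategy by regarding the first mark on $(i,0)$ or $(i,1)$ as a write. She challenges if an announcement is false or if she sees both sites marked. In either case $\Psi$ is false. At an original end node, $\Psi$ can be true only if he wins the corresponding register play. Both transfers preserve the player's guarantee. ∎

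### C. Traveler's perspective

Fix a debate with parameters $d,q$ and its verifier. The traveler will act as prover and the saboteur as refuter. The control graph cannot store the current cell's address, and the registers cannot store the transcript. We make the traveler remember both.

Occasional secret checks deter her from lying about the address. To deter her from changing the transcript, the saboteur places a secret bet on one cell. He may collect when that cell is filled or when she later reports its content. A consistent traveler gives him one chance to win the bet, while an inconsistent traveler gives him two.

The register game consists of *sessions*, each with fresh registers. A session produces a score in $\{0,1,\Lambda\}$, which the traveler wants to keep low. Put
$$\Lambda=20dq,\qquad\gamma=\frac{2d}{\Lambda}=\frac1{10q}.$$

*Stage 1 [Sealing a bet].* The saboteur passes write nodes that let him store a string $\rho$, an index $j\in\{1,\dots,q\}$, and three bits specifying a function
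$$\varphi(y,x,r)=r\oplus c_1y\oplus c_2x\oplus c_3.$$
Here blank registers count as zero, and the index is taken modulo $q$. Let $t^*$ be the $j$th cell that the verifier selects on $\rho$.

*Stage 2 [Holding the debate].* This stage uses registers $S_1,\dots,S_d$ and the following gadgets. It starts at $\mathsf{Push}(1,0)$.

- $\mathsf{Push}(i,c)$ is the write node $(S_i,c)$. It leads to $\mathsf{Push}(i+1,0)$ if $i<d$, and to $\mathsf{Cell}$ if $i=d$.
- In $\mathsf{Cell}$, the saboteur announces a bit $y$. The traveler announces bits $x$ and $r$, forming the *label* $\theta=(y,x,r)$. He then chooses between $\mathsf{Pop}(d)$ and $\mathsf{Stop}$.
- In $\mathsf{Pop}(i)$, the traveler announces a bit $c$, and then $S_i$ is read. If it is not blank, the session ends, with score $0$ if $S_i=c$ and score $\Lambda$ otherwise. If it is blank, $c=0$ leads to $\mathsf{Push}(i,1)$ and $c=1$ leads to $\mathsf{Pop}(i-1)$. Here $\mathsf{Pop}(0)$ means Stage 3.
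- In $\mathsf{Stop}$, the traveler announces $t\in\{0,1\}^d$ and the session ends. The score is $\Lambda$ if some nonblank $S_i$ differs from $t_i$. Otherwise it is $1$ if $t=t^*$ and $\varphi(\theta)=1$, and $0$ if not.

*Stage 3 [Reporting the selected cells].* The registers holding $\rho$ are read, while $j$ and $\varphi$ stay secret. The traveler announces labels $\theta'_1,\dots,\theta'_q$. The score is $1$ if the verifier rejects their $(y,x)$-parts on $\rho$, or if $\varphi(\theta'_j)=1$. Otherwise it is $0$.

To make the score a function of the registers, we log how the session ends and the announcements on which its score depends. A bit is logged by offering only that bit for writing in a fresh register and then reading the register. If it is blank, the traveler wins immediately. Logging occurs only while a session is ending, so each logging place is passed at most once. The control graph and the circuit computing the score have polynomial size. In the analysis, a session that never ends has score $\Lambda$.

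**Proposition 6.** *If the prover can ensure acceptance for every $\rho$, then the traveler can ensure that the session ends and has expected score at most $1/2$.*

*Proof.* She keeps the address formed by the most recent bits offered at $\mathsf{Push}(1,\cdot),\dots,\mathsf{Push}(d,\cdot)$. She announces these bits truthfully in $\mathsf{Pop}$ and $\mathsf{Stop}$. Stage 2 then visits the cells once each, in lexicographic order, unless it ends early. She chooses $x$ by the prover's strategy and $r$ by a fresh fair coin. In Stage 3, she reports the true labels.

Between two pushes at level $i$, the register $S_i$ is read, and a nonblank content ends the session. So a nonblank $S_i$ always agrees with her address, and the score is never $\Lambda$. The verifier accepts her report. Score $1$ can therefore occur only if cell $t^*$ is visited and its label satisfies $\varphi(\theta)=1$. She tosses that cell's coin after $t^*,\varphi,y,x$ have been fixed. This event has probability at most $1/2$. ∎

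We next turn a deterministic refuter strategy into a strategy for the saboteur. It must cope with a traveler who skips or repeats parts of Stage 2.

A *call* at level $i$ begins at a $\mathsf{Push}(i,\cdot)$ and ends with the next $\mathsf{Pop}(i)$. We give some calls names. Stage 2 as a whole is named by the empty word. Inside the call named $u$, where $|u|<d$, the first call at level $|u|+1$ is named $u0$. If the traveler ends that call by announcing $0$, the following call at that level is named $u1$. Other calls have no name.

Cell $t$ is *held* if a call named $t$ occurs. Held cells occur once each and in lexicographic order. The saboteur plays as follows.

1. He chooses $\rho,j,\varphi$ uniformly and independently. He completes every log.
2. At a held cell, he follows the refuter's strategy. He treats each skipped cell as if the refuter had followed that strategy and the prover had written $0$. At other visits to $\mathsf{Cell}$, he announces $0$.
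3. He independently chooses a *check*. Each of the $2d$ pairs $(i,c)$ has probability $1/\Lambda$, and with probability $1-\gamma$ there is no check. Under check $(i,c)$, he writes $S_i$ at the start of the call named $t^*_1\cdots t^*_{i-1}c$, if it occurs. He makes no other writes to $S_1,\dots,S_d$.
4. He chooses $\mathsf{Stop}$ exactly when cell $t^*$ is being held and its label satisfies $\varphi(\theta)=1$.

Fix the traveler's coins. The *reference run* is the run of Stage 2 with no check and no stop. It does not depend on $\rho,j,\varphi$. Write $\theta_t$ for the label of a cell held in this run. If the run is finite, filling in the skipped cells gives a complete transcript that follows the refuter's strategy. The traveler's subsequent report depends only on $\rho$.

Call $(\rho,j)$ *exposed* if the reference run is infinite, or the verifier rejects the report, or the $(y,x)$-part of $\theta'_j$ differs from the transcript at $t^*$. Let $\eta$ be the fraction of exposed pairs.

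**Proposition 7.** *Against this strategy, the expected score is at least $(1-\gamma)(1/2+\eta/4)$.*

*Proof.* Fix $\rho,j,\varphi$. The traveler's view agrees with the reference run until the saboteur stops or the checked register is read. In each of the following cases, the expected score over the choice of check is at least $1-\gamma$.

1. *Cell $t^*$ is held and $\varphi(\theta_{t^*})=1$.* With no check, and under every check $(i,t_i^*)$, he stops at this cell. The checked call has not ended, so she has the same view and announces the same address $t$ in all these plays. If $t=t^*$, the score is $1$ when there is no check. If $t_i\ne t_i^*$ for some $i$, check $(i,t_i^*)$ gives score $\Lambda$ and has probability $1/\Lambda$.
2. *Case 1 fails and the reference run is infinite.* With no check, the session never ends.
3. *The reference run is finite and $t^*$ is not held.* Take the least $i$ for which no call is named $t_1^*\cdots t_i^*$. Then $t_i^*=1$, and she ended the call $t_1^*\cdots t_{i-1}^*0$ by announcing $1$. Check $(i,0)$ gives score $\Lambda$.
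4. *None of the above holds, and either the verifier rejects the report or $\varphi(\theta_j')=1$.* With no check, play reaches Stage 3 and the score is $1$.

For each $(\rho,j)$, at least half of the functions $\varphi$ fall under these cases, since $\varphi$ is unbiased on any fixed label.

Now let $(\rho,j)$ be exposed. If the reference run is infinite, or $t^*$ is not held, or the verifier rejects, every $\varphi$ falls under one of the cases. Otherwise $\theta_{t^*}$ and $\theta'_j$ have different $(y,x)$-parts. Then $\varphi(\theta_{t^*})$ and $\varphi(\theta'_j)$ are independent fair bits, and at least one is $1$ with probability $3/4$. Averaging over $(\rho,j)$ proves the bound. ∎

In particular, if $\eta\ge1/(2q)$, the expected score is at least
$$\Bigl(1-\frac1{10q}\Bigr)\Bigl(\frac12+\frac1{8q}\Bigr)\ge\frac12+\frac1{16q}.\tag{4}$$

**Theorem 3.** *Let $L\in\mathrm{EXPSPACE}$. Given $w$ and $k\ge1$, one can construct in time $\operatorname{poly}(|w|,k)$ a sabotage game $G_{w,k}$ with adjacent observation such that*
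$$w\in L\implies\operatorname{val}(G_{w,k})\ge1-2^{-k},\qquad w\notin L\implies\operatorname{val}(G_{w,k})\le2^{-k}.$$

*Proof.* Take the debate from Proposition 4 and play $J=k(32q\Lambda)^2$ sessions in sequence. At the end, the traveler wins if the total score is at most $J(1/2+1/(32q))$. Convert this register game using Proposition 5.

If $w\in L$, she applies Proposition 6 in every session. All sessions end, and each score has conditional expectation at most $1/2$ given the earlier sessions. If a missing log lets her win early, assign score $0$ to that session and all later ones.

If $w\notin L$, the saboteur uses the strategy above with fresh randomness in every session. Fix the earlier history and the traveler's coins. If the reference run is infinite, then $\eta=1$. Otherwise, the verifier rejects its transcript for at least half of the strings $\rho$. For each such string, it either rejects the report or receives a changed cell. At least one index $j$ is then exposed, so $\eta\ge1/(2q)$. By (4), each score has conditional expectation at least $1/2+1/(16q)$. If a session never ends, assign score $\Lambda$ to all later sessions as well.

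The scores lie in $[0,\Lambda]$. In both cases, the Azuma–Hoeffding inequality bounds the probability of finishing on the wrong side of the threshold by
$$\exp\bigl(-2J/(32q\Lambda)^2\bigr)\le2^{-k}.\qquad∎$$

Theorems 2 and 3 give the main result.

**Corollary 1.** *For every fixed $0<\varepsilon<1/2$, distinguishing sabotage games of value at least $1-\varepsilon$ from those of value at most $\varepsilon$ is EXPSPACE-complete when the budget is part of the input. This holds both for adjacent observation and for arbitrary observation functions.*

By the space hierarchy theorem, no polynomial-space algorithm solves this problem. No exponential-time algorithm solves it unless EXPTIME $=$ EXPSPACE.

### D. The traveler's memory

A strategy *uses $b$ bits of memory* if it is implemented by an automaton with at most $2^b$ states. In each round, the automaton chooses its move and next state using its current state, the two players' vertices, the current observation, and fresh randomness.

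**Theorem 4.** *For every $k\ge4$, there is a sabotage game with $\operatorname{poly}(k)$ vertices, adjacent observation, and value at least $1-2^{-k}$, in which one strategy of the saboteur holds every traveler using at most $2^{k-4}$ bits of memory to winning probability at most $2^{-k}$.*

*Proof.* Use the construction in Theorem 3 with $d=k$ and $q=3$. The verifier chooses $\rho\in\{0,1\}^k$, selects cell $\rho$ three times, and always accepts. Proposition 6 and repetition give the lower bound on the value.

The saboteur uses the strategy preceding Proposition 7. In each session, his refuter writes a fresh uniform string $y=(y_t)$ of length $2^k$. We transfer this strategy as in Proposition 5. A traveler who leaves the simulation or challenges then loses, so we may assume that she does neither.

Fix the earlier history and her coins, using a separate sequence of coins for Stage 3. Fix $j$. Her memory state at the start of Stage 3 determines a string of length $2^k$, whose entry at $\rho$ is the $y$-part of her $j$th report on $\rho$. This gives a list of at most $2^{2^{k-4}}$ strings, independent of $y$. By Hoeffding's inequality, the probability that $y$ is within relative distance $1/4$ of a string on the list is at most
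$$2^{2^{k-4}}e^{-2^k/8}<1/3.$$
Outside this event, $(\rho,j)$ is exposed for at least a quarter of the strings $\rho$, including when the reference run is infinite. Hence $\mathbb E_y[\eta]\ge1/6=1/(2q)$. The bound in Proposition 7 is affine in $\eta$, so (4) and the concentration argument apply unchanged. ∎

**Remark.** A view of $N$ rounds fits in $O(nN)$ bits. Theorem 1 therefore shows that exponentially many bits always suffice for a fixed error. Conversely, Theorem 4 shows that the horizon in Theorem 1 must be at least $2^{n^{\Omega(1)}}$ on some games, even for $\varepsilon=1/2$.

## V. Related work

Sabotage games originate with van Benthem [2], and Löding and Rohde proved them PSPACE-hard [3]. Replacing the saboteur by random failures leaves the complexity at PSPACE [4]. A quantitative version in which he redistributes a budget is EXPTIME-complete [5]. Temporal and epistemic aspects are studied in [6]. The closest work is [1], from which we take the model and the use of capture threats and escape vertices to synchronize the players. It does not consider the value under randomized strategies. Washburn and Wood [7] solve a one-shot randomized interdiction game by network flows.

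Approximating reachability values is undecidable for partially observable Markov decision processes [8], but decidable for the posterior-deterministic subclass [9]. Those models have no adversary. Rosenberg and Vieille [11] study recursive games with a fixed hidden parameter. Ashok et al. [10] approximate the related multi-objective reachability games and leave the convergence rate open. In our setting, the opponent changes the hidden state during play, and the horizon must be controlled even though beliefs have exponential dimension. The operator in Section III-A is the standard one for one-sided partial observation [13]. Charging the use of private information to the variation of a belief goes back to Aumann and Maschler [12]. Propositions 2 and 3 supply the potential and the strategy that make this idea quantitative here.

Secretly checking one place in a long computation is a central idea in Reif's lower bounds for games of incomplete information [21]. There the hidden memory can be rewritten, and the uninformed player must win with certainty. Feige and Kilian [22] characterize EXPTIME by polynomial-length games with a private referee and bounded error.

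Probabilistically checkable debates are due to Condon, Feigenbaum, Lund, and Shor [15]. Drucker [16] constructs them from error-resilient communication and proofs of proximity. Proposition 4 follows that approach, with a backtracking walk of the kind used in [19]. Comparing a full set of answers with one secretly selected answer comes from multi-prover proofs [20]. Section IV-C carries out this comparison against a single prover who sees the whole conversation, using a polynomial-size control graph and memory that can be written only once.

## VI. Conclusion

For reachability objectives with the budget in the input, measuring the protection given by hidden deletions is EXPSPACE-complete. This remains true when one only needs to tell an almost perfect defense from an almost useless one. The sets of suspect vertices that suffice for winning with certainty cannot support near-optimal randomized play. Fixing the budget restores an exponential-time algorithm.

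The lower bounds also hold for Büchi objectives, since the final vertex in our games is absorbing and beyond the saboteur's reach. Our upper bounds cover reachability only. We have not determined the exact complexity of approximation for a fixed budget or for a traveler without sensors.

## References

[1] D. Raju, G. Bakirtzis, and U. Topcu, "On the complexity of sabotage games for network security," arXiv:2312.13132, 2023.

[2] J. van Benthem, "An essay on sabotage and obstruction," in *Mechanizing Mathematical Reasoning*, Springer, 2005.

[3] C. Löding and P. Rohde, "Solving the sabotage game is PSPACE-hard," in *MFCS*, 2003.

[4] D. Klein, F. G. Radmacher, and W. Thomas, "Moving in a network under random failures: A complexity analysis," *Science of Computer Programming*, 2012.

[5] T. Brihaye, G. Geeraerts, A. Haddad, B. Monmege, G. A. Pérez, and G. Renault, "Quantitative games under failures," in *FSTTCS*, 2015.

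[6] N. Gierasimczuk and K. B. P. Thoft, "Strategies in sabotage games: Temporal and epistemic perspectives," arXiv:2604.03872, 2026.

[7] A. Washburn and K. Wood, "Two-person zero-sum games for network interdiction," *Operations Research*, 1995.

[8] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, 2003.

[9] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez, and P. Vandenhove, "Approximating the reachability value of posterior-deterministic POMDPs," arXiv:2602.07473, 2026.

[10] P. Ashok, K. Chatterjee, J. Křetínský, M. Weininger, and T. Winkler, "Approximating values of generalized-reachability stochastic games," in *LICS*, 2020.

[11] D. Rosenberg and N. Vieille, "The maxmin of recursive games with incomplete information on one side," *Mathematics of Operations Research*, 2000.

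[12] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[13] K. Horák, B. Bošanský, V. Kovařík, and C. Kiekintveld, "Solving zero-sum one-sided partially observable stochastic games," *Artificial Intelligence*, 2023.

[14] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *Journal of the ACM*, 1981.

[15] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions," *Chicago Journal of Theoretical Computer Science*, 1995.

[16] A. Drucker, "Efficient probabilistically checkable debates," in *APPROX–RANDOM*, 2011.

[17] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan, "Short PCPs verifiable in polylogarithmic time," in *CCC*, 2005.

[18] T. Mie, "Short PCPPs verifiable in polylogarithmic time with $O(1)$ queries," *Annals of Mathematics and Artificial Intelligence*, 2009.

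[19] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM Journal on Computing*, 1994.

[20] L. Fortnow, J. Rompel, and M. Sipser, "On the power of multi-prover interactive protocols," *Theoretical Computer Science*, 1994.

[21] J. H. Reif, "The complexity of two-player games of incomplete information," *Journal of Computer and System Sciences*, 1984.

[22] U. Feige and J. Kilian, "Making games short," in *STOC*, 1997.

[23] J. Justesen, "A class of constructive asymptotically good algebraic codes," *IEEE Transactions on Information Theory*, 1972.
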